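# A short proof of the basis stability test in interval linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear program with $m$ equations, non-negative variables, and coefficients that vary independently in intervals. Hladík showed that whether a given basis is always optimal can be decided in time $2^m$ times a polynomial, and that the question is NP-hard. We give short proofs of both results. The test reduces to two systems of linear inequalities in each of $2^m$ orthants, with no separate regularity test, interval hull or dual system. Hardness follows directly from the maximum cut problem. The same arguments give complete tests and co-NP-completeness for non-degenerate and for unique non-degenerate basis stability.

**Keywords:** *Interval linear programming, basis stability, homogenization, co-NP-completeness.*

## 1 Introduction

Interval linear programming (ILP) studies linear programs whose coefficients are known only up to lower and upper bounds; see the survey [4]. The most favourable case is basis stability, where one basis is optimal for all admissible data. The range of optimal values can then be found by ordinary linear programming. The notion is also used in absolute value programming [6].

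Rohn [11] characterized non-degenerate basis stability, and Koníčková [8] gave a sufficient condition for it. Hladík [3] obtained a complete test that allows degeneracy, together with a hardness result. His proof is the simplest one we know of. It treats regularity, feasibility and optimality of the basis by three different procedures. Both the regularity test and the source of hardness are taken from the theory of interval matrices.

We shorten the proof in three ways.

- We multiply the right-hand side by a variable $t\ge 0$. Regularity then follows from feasibility, and one linear system per orthant checks both.
- We test optimality on the face $t=0$ of the same cone. This replaces the dual system and the polyhedral inclusions.
- We write the maximum cut problem into a single reduced cost. This replaces the hardness theorem for regularity [10]. It also covers the non-degenerate variants, whose hardness was left open in [3].

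Several ingredients are known. Lemma 1 is the calculation behind the Oettli–Prager theorem [9], and orthant decomposition and homogenization are standard devices. Our optimality system is essentially the one that Hladík [5, Section 2] used for robust optimality of a given point. Encoding cuts by a bilinear form over a box is an idea used by Poljak and Rohn [10]. We have not seen the joint test of Section 4.1 or the reduction of Section 4.4 elsewhere.

The proofs use only two outside results, both for the complexity statements. Solvability of a rational system of linear inequalities is decidable in polynomial time [7]. Given a graph and an integer $k$, it is NP-complete to decide whether some cut has at least $k$ edges [2].

Throughout, $e$ is the all-ones vector, $I$ is the identity matrix, and $\operatorname{diag}(q)$ is the diagonal matrix with diagonal $q$. Inequalities are read entrywise.

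## 2 Interval linear programming

An *interval matrix* $\boldsymbol A=[\underline A,\overline A]$ consists of all matrices $A$ with $\underline A\le A\le\overline A$. Its center is $A^c:=\frac12(\underline A+\overline A)$ and its radius is $A^\Delta:=\frac12(\overline A-\underline A)$. The same notation applies to vectors. A square interval matrix is *regular* if it contains no singular matrix.

Fix an $m\times n$ interval matrix $\boldsymbol A$ and interval vectors $\boldsymbol b$, $\boldsymbol c$ of lengths $m$, $n$. The *ILP problem* is the family
$$\min c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0,$$
with $A\in\boldsymbol A$, $b\in\boldsymbol b$, $c\in\boldsymbol c$. Its members are called *scenarios*. In statements about complexity, the endpoints of the intervals are rational.

For $q\in\{\pm1\}^n$ put
$$L_q:=A^c-A^\Delta\operatorname{diag}(q),\qquad U_q:=A^c+A^\Delta\operatorname{diag}(q),\qquad g_q:=c^c-\operatorname{diag}(q)\,c^\Delta .$$
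We need just one fact about intervals.

**Lemma 1.** *If $\operatorname{diag}(q)\,x\ge0$ and $t\ge0$, then*
$$\{Ax-tb;\ A\in\boldsymbol A,\ b\in\boldsymbol b\}=[\,L_qx-t\overline b,\ U_qx-t\underline b\,],\qquad \min_{c\in\boldsymbol c}c^Tx=g_q^Tx .$$

*Proof.* The term $a_{ij}x_j$ runs through the interval with center $a^c_{ij}x_j$ and radius $a^\Delta_{ij}q_jx_j$. The term $-tb_i$ runs through $[-t\overline b_i,-t\underline b_i]$. These terms vary independently, so adding their intervals gives the range of $(Ax-tb)_i$. Different rows share no coefficient, so every combination of entries occurs. The range of $c^Tx$ is computed like that of one row. $\square$

## 3 Basis stability

Fix $B\subseteq\{1,\dots,n\}$ with $|B|=m$, and let $N$ be its complement. The subscripts $B$ and $N$ select columns of a matrix or entries of a vector. When $A_B$ is non-singular, the vector $r$ of reduced costs is given by
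$$r^T:=c_N^T-c_B^TA_B^{-1}A_N .$$
The set $B$ is an *optimal basis* of a scenario if $A_B$ is non-singular, $A_B^{-1}b\ge0$ and $r\ge0$.

**Definition 1.** The ILP problem is *B-stable* if all scenarios have $B$ as an optimal basis. It is *non-degenerate B-stable* if, in addition, $A_B^{-1}b>0$ in all scenarios. It is *unique non-degenerate B-stable* if, furthermore, every scenario has exactly one optimal solution.

Rohn's criterion [11] decides the last two properties by inspecting $4^m$ scenarios. The main result of [3] is presented there as an algorithm with its analysis, and we collect it in one statement. For $p\in\{\pm1\}^m$ and $y\in\mathbb R^m$ write
$$\ell:=\big((A^c)^T-(A^\Delta)^T\operatorname{diag}(p)\big)y-\overline c,\qquad u:=\big((A^c)^T+(A^\Delta)^T\operatorname{diag}(p)\big)y-\underline c .$$

**Theorem 1** (Hladík [3, Section 4])**.**

(a) *B-stability and non-degenerate B-stability can be decided in time $2^m$ times a polynomial in the input size.*

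(b) *The ILP problem is B-stable if and only if $\boldsymbol A_B$ is regular, the interval hull (the smallest enclosing box) of $\{A_B^{-1}b;\ A\in\boldsymbol A,\ b\in\boldsymbol b\}$ is non-negative, and for each $p\in\{\pm1\}^m$*
$$\{y;\ \operatorname{diag}(p)\,y\ge0,\ \ell_B\le0\le u_B\}\subseteq\{y;\ \operatorname{diag}(p)\,y\ge0,\ u_N\le0\}.\tag{1}$$

(c) *Deciding B-stability is NP-hard; more precisely, it is co-NP-hard.*

We prove all three parts below.

## 4 Our method

Let $Q$ be the set of the $2^m$ vectors $q\in\{\pm1\}^n$ with $q_N=e$. The orthants $\operatorname{diag}(q)\,x\ge0$ with $q\in Q$ have union $\{x;\ x_N\ge0\}$. For $q\in Q$ consider the cone
$$L_qx\le t\overline b,\qquad U_qx\ge t\underline b,\qquad \operatorname{diag}(q)\,x\ge0,\qquad t\ge0.\tag{2}$$
By Lemma 1, it consists of exactly those pairs $(x,t)$ for which $x$ lies in the orthant, $t\ge0$, and $Ax=tb$ in some scenario. Our two systems are
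$$\text{(2)},\qquad x_N=0,\qquad \sum_{i:\ q_i=-1}x_i\le-1,\tag{$F_q$}$$
$$\text{(2)},\qquad t=0,\qquad g_q^Tx\le-1.\tag{$O_q$}$$
All constraints but the last are homogeneous, so replacing "$\le-1$" by "$<0$" does not affect solvability.

**Theorem 2.** *The ILP problem is B-stable if and only if none of the $2^{m+1}$ linear systems $(F_q)$, $(O_q)$, $q\in Q$, is solvable.*

The theorem is the conjunction of the next two lemmas.

### 4.1 Regularity and feasibility

**Lemma 2.** *No system $(F_q)$ is solvable if and only if, in every scenario, $A_B$ is non-singular and $A_B^{-1}b\ge0$.*

*Proof.* For $x$ in the orthant of $q$, the sum in $(F_q)$ is negative exactly when $x$ has a negative entry. Hence no $(F_q)$ is solvable if and only if every scenario satisfies
$$A_Bz=tb,\ \ t\ge0\quad\Longrightarrow\quad z\ge0.\tag{3}$$
If (3) holds and $A_Bz=0$, then taking $t=0$ gives both $z\ge0$ and $-z\ge0$. Thus (3) forces $A_B$ to be non-singular. For non-singular $A_B$, condition (3) says precisely that $A_B^{-1}b\ge0$. $\square$

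The variable $t$ is what makes a regularity test unnecessary. With $t$ fixed to $1$, the singular equation $0\cdot z=1$ would satisfy (3).

### 4.2 Optimality

**Lemma 3.** *Let $\boldsymbol A_B$ be regular. No system $(O_q)$ is solvable if and only if $r\ge0$ in every scenario.*

*Proof.* The vector $c$ varies independently of $A$. So, by Lemma 1, no $(O_q)$ is solvable if and only if every scenario satisfies
$$Ax=0,\ \ x_N\ge0\quad\Longrightarrow\quad c^Tx\ge0.$$
The equation $Ax=0$ means $x_B=-A_B^{-1}A_Nx_N$, and then $c^Tx=r^Tx_N$. As $x_N\ge0$ is arbitrary, the implication is equivalent to $r\ge0$. $\square$

### 4.3 Summary

Theorem 2 is now proved, and the algorithm is to test its systems one after another. It solves two linear programs per orthant. The exact branch of [3] runs a regularity test and then solves up to $2m$ programs per orthant for the hull and $n-m$ for the inclusion. The fast preliminary tests of [3] are not needed for correctness, but they can still be run first whenever they apply.

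The same cones handle the other two kinds of stability.

**Corollary 1.**

(i) *A B-stable problem is non-degenerate B-stable if and only if there is no $i\in B$ for which (2) with $q=e$ has a solution with $t=1$, $x_N=0$, $x_i=0$.*

(ii) *A non-degenerate B-stable problem is unique non-degenerate B-stable if and only if there is no $q\in Q$ for which (2) has a solution with $t=0$, $e^Tx_N=1$, $g_q^Tx\le0$.*

*Proof.* (i) The basic solutions with basis $B$ are non-negative in all scenarios. They are therefore exactly the solutions of (2) with $q=e$, $t=1$, $x_N=0$.

(ii) By Lemma 1, such a solution exists if and only if some scenario admits an $x$ with
$$Ax=0,\quad x_N\ge0,\quad e^Tx_N=1,\quad c^Tx\le0.\tag{4}$$
Let $x^*$ be the optimal basic solution of a scenario, so that $x^*_B>0$ and $x_N^*=0$. If $x$ solves (4), then $x^*+\varepsilon x$ is a second optimal solution for small $\varepsilon>0$. Conversely, a second optimal solution $x'$ has $x'_N\ne0$ because $A_B$ is non-singular. A positive multiple of $x'-x^*$ then solves (4). $\square$

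*Proof of Theorem 1(a).* Theorem 2 and Corollary 1(i) involve $2^{m+1}+m$ linear systems of polynomial size. Each is decided in polynomial time [7]. $\square$

By Corollary 1(ii), the same time bound holds for unique non-degenerate B-stability. Our algorithm does not use the dual criterion (b), but that too follows from Lemma 1. The argument is a condensed form of [3, Section 4.3], without the appeal to the Rohn–Kreslová theorem [12].

*Proof of Theorem 1(b).* The first two conditions restate that $A_B$ is always non-singular with $A_B^{-1}b\ge0$. Assume that they hold. Then $r\ge0$ fails in a scenario exactly when, for some $y$, the vector $w=A^Ty-c$ has $w_B=0$ and $w_N\not\le0$. Fix $y$ with $\operatorname{diag}(p)\,y\ge0$. By Lemma 1 for $\boldsymbol A^T$, $\boldsymbol c$ and $t=1$, the vector $w$ runs through the box $[\ell,u]$. This box contains a vector of the required kind if and only if $\ell_B\le0\le u_B$ and $u_N\not\le0$, that is, if and only if $y$ violates (1). $\square$

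### 4.4 Hardness

The following statement contains Theorem 1(c).

**Proposition 1.** *Deciding B-stability, non-degenerate B-stability or unique non-degenerate B-stability is co-NP-complete. This holds even if $A_B$ and $b$ are exact and there is only one non-basic variable.*

*Proof.* Failure of any of these properties is certified by naming a solvable system from Theorem 2 or Corollary 1. So the three problems lie in co-NP.

Let a graph $(V,E)$ and an integer $k$ be given, and let $\mu$ be the largest size of a cut. Orient the edges arbitrarily. Let $D$ be the $V\times E$ matrix whose column $ij$ has $1$ in row $i$, $-1$ in row $j$, and zeros elsewhere. In the variables $x\in\mathbb R^V$, $y\in\mathbb R^E$, $z\in\mathbb R$, consider
$$\min\ w^Tx+(k-\tfrac12)z\ \text{ subject to }\ x+Dy=e+De,\quad y+az=e,\quad x,y,z\ge0,$$
with interval coefficients $w\in[0,1]^V$ and $a\in[-1,1]^E$. Let $B$ index the variables $x,y$. The basis matrix is triangular with unit diagonal, and the basic variables have the positive values $x=e$, $y=e$. The equations give $y=e-az$ and $x=e+Daz$, so the only reduced cost is
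$$r=k-\tfrac12+\sum_{ij\in E}a_{ij}(w_i-w_j).$$
For fixed $a$ this is affine in $w$, so its minimum over all scenarios is attained with $w\in\{0,1\}^V$. For such $w$, the minimum of the sum over $a$ is $-\sum_{ij\in E}|w_i-w_j|$, which is minus the size of the cut defined by $w$. Hence
$$\min r=k-\tfrac12-\mu .$$
If $\mu\ge k$, then some scenario has $r<0$, and all three properties fail. If $\mu<k$, then every scenario has $r>0$, and all three hold. Deciding whether $\mu\ge k$ is NP-complete [2]. $\square$

## 5 Example

**Example 1.** We take the problem from [3, Section 5] with $B=\{1,3\}$, and leave two endpoints $\beta\ge7$ and $\gamma\ge1$ free:
$$\boldsymbol A=\begin{pmatrix}[-4,-3]&[7,8]&[5,6]\\ [6,7]&[-8,-7]&[1,2]\end{pmatrix},\quad \boldsymbol b=\begin{pmatrix}[7,\beta]\\ [5,6]\end{pmatrix},\quad \boldsymbol c=\begin{pmatrix}[3,4]\\ [5,6]\\ [1,\gamma]\end{pmatrix}.$$
The four orthants can be checked by hand.

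1. For $q=(1,1,1)$ we have $x\ge0$ and $g_q>0$, so neither system is solvable.

2. For $q=(-1,1,-1)$, the constraint $6x_1-7x_2+x_3\ge5t$ forces $x=0$. Again neither system is solvable.

3. For $q=(-1,1,1)$, system (2) includes
$$-3x_1+7x_2+5x_3\le\beta t,\qquad 6x_1-7x_2+2x_3\ge5t.$$
If $t=0$, then $x=0$, which rules out $(O_q)$. If $x_2=0$, eliminating $x_3$ gives $-36x_1\le(2\beta-25)t$, so $(F_q)$ requires $\beta>25/2$. In that case it is solved by a positive multiple of $(x,t)=(-\varepsilon,0,\frac52+3\varepsilon,1)$ with small $\varepsilon>0$.

4. For $q=(1,1,-1)$, system (2) includes
$$-3x_1+8x_2+5x_3\ge7t,\qquad 7x_1-7x_2+x_3\ge5t.$$
If $x_2=0$, then $x=0$, which rules out $(F_q)$. If $t=0$, adding the inequalities with weights $\frac{8}{5}$ and $\frac{39}{35}$ gives $3x_1+5x_2+\frac{319}{35}x_3\ge0$. Equality holds at the solution $x=(43,38,-35)$ of (2). Since $g_q=(3,5,\gamma)^T$, system $(O_q)$ is solvable exactly when $\gamma>319/35$.

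Thus the problem is B-stable if and only if $\beta\le25/2$ and $\gamma\le319/35$. This agrees with [3], where stability is lost between $\beta=12$ and $\beta=13$, and between $\gamma=6$ and $\gamma=10$. $\square$

## 6 Conclusion

Basis stability amounts to two sign conditions on the solutions of $Ax=tb$, and each can be checked by one linear system per orthant. This proves Hladík's bound without any theory of regular interval matrices. A direct reduction from maximum cut gives the hardness result.

The same arguments answer two questions raised in [3]. They give a complete test for unique non-degenerate stability within the $2^m$ bound, and they show that both non-degenerate variants are co-NP-complete. We have not treated uniqueness of the optimal solution when degenerate scenarios occur.
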